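# The Price of Bias in Linearly Decomposed Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent methods such as DOP and VDN replace the joint action-value function by a sum of per-agent terms, accepting bias in return for scalability. We study what this bias costs a learner that seeks a globally optimal policy, in tabular, fully observed cooperative games with a generative model. Suppose that the optimal action-value function is uniformly within $\varepsilon$ of such a sum. For every fixed discount factor $\gamma>0$ and every constant $c$, we construct games with $n$ two-action agents, polynomially many states and $\varepsilon=n^{-c}$ in which every algorithm needs $2^{\Omega(n)}$ samples to avoid a constant loss. The bound is unconditional and holds with known transitions.

We then determine how much bias is affordable. With $S$ states and $A$ actions per agent, polynomially many samples suffice for normalized loss $O(\varepsilon\sqrt{S+nA})$. At every fixed discount, the exponent $1/2$ of $S$ is optimal when $A$ may be a large constant, even if factors polynomial in $n$ and $A$ are allowed. Finally, for two-action agents and $B$ successor states per state, the loss improves to $O(\varepsilon\sqrt n)$ when $\gamma\sqrt{\log B}$ is a small constant. When this product is a large enough constant, the ratio of loss to bias can exceed any prescribed power of $n$. All results concern samples, not running time.

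## 1 Introduction

The number of joint actions in cooperative multi-agent reinforcement learning grows exponentially with the number of agents. Value decomposition is the standard response (Sunehag et al., 2018; Rashid et al., 2018). DOP (Y. Wang et al., 2021) brings it to actor-critic methods through a critic that is a weighted sum of individual critics. Its authors acknowledge that this critic is biased, and argue that the bias is a good bargain because local policy improvement survives it.

Their argument leaves the global question open: **if a decomposed critic can represent the optimal values almost exactly, can a team learn an almost optimal policy from polynomially many samples?** There is reason to expect so. At a single state, regression enlarges a bias $\varepsilon$ to only $O(\varepsilon\sqrt{nA})$. Moreover, a tabular decomposed critic has separate parameters at every state, so states do not compete for capacity.

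We show that the answer is no, and we identify what governs the cost.

1. **A tiny bias restores the exponential dependence on team size.** At any fixed discount, a bias of $n^{-100}$ can force $2^{\Omega(n)}$ samples, with two actions per agent and polynomially many states (Theorem 1, Corollary 1).
2. **The cost depends on the number of states.** If each state has at most $B$ possible successors, polynomially many samples give loss $O(\varepsilon\sqrt{B+nA})$ (Theorem 3). At a fixed discount, the square root is optimal in $B$ for two-action agents (Corollary 2). It is optimal in $S$ when the number of actions may be a large constant (Theorem 2, Corollary 3).
3. **The effect starts at a discount of order $1/\sqrt{\log B}$.** For two-action agents, the single-state guarantee $O(\varepsilon\sqrt n)$ holds below this scale (Theorem 4). Above it, the ratio of loss to bias can exceed any given power of $n$ (Corollary 4).

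**Related works on biased linear value functions.** Du et al. (2020) and Lattimore et al. (2020) show that misspecification can be amplified by roughly the square root of the feature dimension. Their lower bounds choose the features adversarially. For the fixed features of value decomposition, the same argument gives only about $\sqrt n$ (Sec. 3.1). Weisz et al. (2021) prove an exponential bound with an exactly linear $Q^*$, using exponentially many states and specially designed features. J. Wang et al. (2021) show that fitted Q-iteration with linear decomposition can diverge, which is a statement about one algorithm. Our lower bounds apply to all algorithms, to the decomposed class itself, and to state spaces of polynomial size. Appendix C gives further comparisons and credits the tools we use.

## 2 Background

A *cooperative game* has $S$ states, an initial state $s_0$, and $n$ agents with $A\ge2$ actions each. It has a transition kernel $P(\cdot|s,a)$, a shared mean reward $r(s,a)\in[0,1]$, and a discount $\gamma\in(0,1)$. Here $a=(a_1,\dots,a_n)$ is a joint action. We write $H=1/(1-\gamma)$ and $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The *loss* of a policy $\pi$ is

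$$(1-\gamma)\big(V^*(s_0)-V^\pi(s_0)\big)\in[0,1].$$

A game has *branching* at most $B$ if, from each state, at most $B$ states can be reached in one step, counting all joint actions together. One can always take $B=S$.

**Decomposed critics.** The DOP critic is $\sum_ik_i(s)Q_i(s,a_i)+b(s)$. With tabular components, these are exactly the *additive* functions $Q(s,a)=\sum_iq_i(s,a_i)$. The *bias* of a game is

$$\min_{Q\text{ additive}}\|Q-Q^*\|_\infty .$$

**Learners.** A learner knows $S,n,A,B,\gamma,s_0$ and an upper bound $\varepsilon\in(0,1]$ on the bias. It adaptively queries pairs $(s,a)$. Each query returns an independent sample of the next state and of a reward in $[0,1]$. The learner then outputs a policy. It is *polynomial* if it makes $\mathrm{poly}(S,n,A,H,1/\varepsilon)$ queries. Computation is unrestricted.

Our upper bounds output deterministic stationary policies. Our lower bounds allow any policy that maps state-action histories to distributions over joint actions.

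A family of games is *$(N,\Delta)$-hard* if every learner making at most $N$ queries has loss at least $\Delta$, with probability at least $3/4$, on some member of the family. The learner may know the family.

## 3 Analysis

We first describe the known way in which bias grows, and then the mechanism behind our results.

### 3.1 Extrapolation across joint actions

Take one state, actions $a\in\{\pm1\}^n$, and a hidden uniform vector $x\in\{\pm1\}^n$. Put $t=\langle a,x\rangle/n$ and let the reward be $(1+t\,\mathbf 1\{|t|>\varepsilon\})/2$. The bias is at most $\varepsilon$. A fixed query returns something other than $1/2$ with probability at most $2e^{-n\varepsilon^2/2}$. Hence a bias of order $\sqrt{\log n/n}$ causes a constant loss for a polynomial learner. This is the argument of Du et al. (2020) and Lattimore et al. (2020), specialized to additive functions.

Extrapolation alone can do little more. Least squares under uniform joint actions has kernel $1+\sum_i(A\,\mathbf 1\{a_i=a_i'\}-1)$, whose second moment is $1+n(A-1)$. It therefore enlarges uniform errors by at most $\sqrt{nA}$. In particular, suppose that $Q^\pi$ is within $\varepsilon$ of additive for *every* policy. Then the policy iteration analysis of Lattimore et al. (2020), applied state by state, gives loss $O(H\varepsilon\sqrt{nA})$, with no dependence on $S$.

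### 3.2 Amplification through the Bellman equation

When only $Q^*$ is nearly additive, a second effect appears. The value of the next state can behave like a vote among a few agents on whether their actions agree with $x$. A vote is bounded, yet it multiplies a weak correlation $t$ by a large constant. That constant can cancel the discount.

A bounded vote cannot keep this slope all the way to $t=1$. It can, however, be linear to very high order near $t=0$, which is where all actions that a learner finds will lie. We repair linearity with rewards placed only on the remaining actions. The residual bias is then the error from representing all possible votes by $B$ successor states, roughly $B^{-1/2}$.

The values of the votes must themselves arise from maximizing nearly additive functions. We close this loop in two different ways, which give Theorems 1 and 2.

## 4 The Price of Bias

### 4.1 Lower bounds

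In both families below, rewards are deterministic and all members share one transition kernel.

#### 4.1.1 Two actions per agent

**Theorem 1.** *Let $\gamma\in(0,1)$, let $n,k\ge1$ be integers, let $L\ge1$, and suppose that*

$$\Big(\frac{4000L}{\gamma^2n}\Big)^{k/2}\le\varepsilon<\frac12 .$$

*Put $B=44\cdot2^{64k/\gamma^2}L/\varepsilon^2$. There is an $(e^L,1/12)$-hard family of games with $n$ two-action agents, bias at most $\varepsilon$, branching at most $B$, and at most $B^2$ states.*

A state is a pair of votes $y_u,y_v\in\{\pm1\}$, and its value is affine in $y_uy_v$. The additive critic at that state is affine in $(y_u+y_v)t$. Maximizing over joint actions returns the right value because

$$|y_u+y_v|=1+y_uy_v .$$

With high probability, every reward that the learner sees equals $1/2$. A constant decomposed critic then has zero temporal-difference error on all collected data, although the loss is constant. The proof is in Appendices A.1–A.3.

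#### 4.1.2 Fewer states

Pairing votes squares the number of states. With more actions per agent, we can avoid this.

**Theorem 2.** *For every $\gamma\in(0,1)$ and integer $k\ge1$, there are constants $A$ and $C$ with the following property. Whenever $L\ge1$ and $(CL/n)^{k/2}\le\varepsilon<1/2$, there is an $(e^L,\gamma(1-\gamma)/4)$-hard family with $n$ agents, $A$ actions per agent, bias at most $\varepsilon$, and at most $CnL/\varepsilon^2$ states.*

Here each agent has one hidden correct action. Agreement is rare, so a disjunction can play the role of the vote, and a disjunction is an ordinary Bellman maximum. The proof is in Appendix A.4.

### 4.2 Upper bounds

#### 4.2.1 Any discount

**Theorem 3.** *Let $d=B+nA+1$, and let $1\le\ell\le d$ be an integer. For every $\gamma\in(0,1)$, there is a learner that makes*

$$(2ed/\ell)^\ell\cdot\mathrm{poly}(S,n,A,H,1/\varepsilon)$$

*queries and, with probability at least $0.9$, has loss at most $20\,\varepsilon\sqrt{d/\ell}$ on each game with bias at most $\varepsilon$ and branching at most $B$.*

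The learner repeatedly tests the greedy policy of the most optimistic additive critic that fits its data. The case $\ell=1$ follows the known elimination method of Jiang et al. (2017) and Du et al. (2021). We include the theorem to show that the lower bounds are nearly tight. The proof is in Appendix B.2.

#### 4.2.2 Small discounts

**Theorem 4.** *If $\gamma\le1/\big(17\sqrt{A\ln(2B)}\big)$, there is a polynomial learner that, with probability at least $0.9$, has loss at most $102A\sqrt n\,\varepsilon$ on each game with bias at most $\varepsilon$ and branching at most $B$.*

Ordinary regression can multiply both the bias and the next-state value error by about $\sqrt n$. We choose joint actions using the observed transitions. For constant $A$, the value error is then multiplied by only $O(\sqrt{\log B})$, while the bias is still multiplied by $O(\sqrt n)$. The proof is in Appendix B.3.

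## 5 Consequences

We use the theorems to answer four questions. (1) Does a nearly exact critic remove the exponential dependence on $n$? (2) How many samples does a given bias require? (3) What can polynomial learners guarantee? (4) At which discount does the amplification start?

### 5.1 Exponential dependence on the number of agents

**Corollary 1.** *Fix $\gamma\in(0,1)$. There are $c_0,C>0$ such that, for all $n\ge1/c_0$ and $\varepsilon\in(0,1/2)$, some $(e^{c_0n},1/12)$-hard family has $n$ two-action agents, bias at most $\varepsilon$, and at most $Cn^2\varepsilon^{-C}$ states.*

*Proof.* Apply Theorem 1 with $c_0=\gamma^2/(4000e^2)$, $L=c_0n$ and $k=\lceil\ln(1/\varepsilon)\rceil$. ∎

Thus, for inverse-polynomial bias, enumerating all joint actions is optimal up to the constant in the exponent.

### 5.2 The sample exponent

Consider two-action games with $n$ agents, bias at most $\varepsilon$, branching at most $B$, and at most $B^2$ states. Let $N^*$ be the least number of queries that guarantees loss below $1/12$ with probability $0.9$ on these games.

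**Corollary 2.** *Fix $\gamma,\delta\in(0,1)$ and $c>0$. There is a constant $C$ such that, for large $n$, if $\varepsilon\ge n^{-c}$, $B\ge n$ and $C\le B\varepsilon^2\le n^{1-\delta}$, then*

$$\Omega(B\varepsilon^2)\;\le\;\ln N^*\;\le\;O\big(B\varepsilon^2\ln(1/\varepsilon)+\ln n\big).$$

*Proof.* The assumptions imply $\varepsilon\le n^{-\delta/2}$ and $B\le n^{1+2c}$. For the lower bound, use Theorem 1 with $k=\lceil4c/\delta\rceil$, $C=44\cdot2^{64k/\gamma^2}$ and $L=B\varepsilon^2/C$. For the upper bound, use Theorem 3 with $\ell=\lceil260^2d\varepsilon^2\rceil$, noting that $d\le4B$. ∎

### 5.3 The optimal exponent of the number of states

**Corollary 3.** *A polynomial learner attains loss $O(\varepsilon\sqrt{S+nA})$ with probability $0.9$. For any fixed $\gamma\in(0,1)$, $\delta\in(0,1/2)$ and $q\ge0$, no polynomial learner guarantees loss $O\big(\varepsilon(nA)^qS^{1/2-\delta}\big)$ with that probability for all $n,A,S,\varepsilon$.*

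*Proof.* The first claim is Theorem 3 with $\ell=1$.

For the second, take an integer $c>(q+1)/(2\delta)$. Apply Theorem 2 with $k=5c$, $L=\sqrt n$ and $\varepsilon=n^{-c}$, for large $n$. Then $A$ is constant and $S=O(n^{2c+3/2})$. A polynomial learner makes fewer than $e^{\sqrt n}$ queries, so it suffers a constant loss. The proposed guarantee is $O(n^{q+3/4-2c\delta})$, which tends to zero. ∎

### 5.4 The critical discount

**Corollary 4.** *For two-action agents, the following hold.*

1. *If $\gamma\sqrt{\ln(2B)}\le1/25$, a polynomial learner attains loss $O(\varepsilon\sqrt n)$ with probability $0.9$.*
2. *For every integer $c\ge1$, there is a constant $C_c$ with the following property. For large $n$, $B=n^{2c+2}$ and $\gamma\sqrt{\ln B}\ge C_c$, some $(e^{\sqrt n},1/12)$-hard family has bias at most $n^{-c}$, branching at most $B$, and at most $B^2$ states.*

*Proof.* Part 1 is Theorem 4. For part 2, let $k=5c$ and choose $C_c$ so that $64k/\gamma^2\le\log_2n$. Apply Theorem 1 with $L=\sqrt n$ and $\varepsilon=n^{-c}$. Its hypothesis holds for large $n$, and its branching bound is at most $44n^{2c+3/2}\le B$. ∎

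## 6 Closing Remarks

The accuracy with which a decomposed critic must represent $Q^*$ depends on the dynamics as well as on the size of the team. At a fixed discount, no inverse-polynomial accuracy in $n$ guarantees sample-efficient global optimization. This does not contradict guarantees of local policy improvement. It also shows that approximating the values of all policies, the natural assumption for an actor-critic method, is far more tolerant of bias than approximating $Q^*$ alone.

Three gaps remain. For exactly two actions per agent, our bounds place the exponent of $S$ between $1/4$ and $1/2$. Corollary 2 leaves a logarithmic factor in the exponent. Corollary 4 locates the critical scale of the discount, but does not determine the exact amplification near that scale.

## Appendix A. Mathematical details for the lower bounds

### A.1 Hiding a value function

Fix a kernel $P$, a function $r_0$ from state-action pairs to $[-1,0]$, and a random index $x$. For each $x$, let $V_x$ be a function on states, let $Q_x$ be additive, and let $\mathcal R_x$ be a set of *revealing* pairs. Define

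$$Q_x'=\begin{cases}Q_x&\text{on }\mathcal R_x,\\ r_0+\gamma PV_x&\text{elsewhere,}\end{cases}\qquad r_x=Q_x'-\gamma PV_x .$$

**Lemma 1.** *Suppose that:*

1. *$\|Q_x'-Q_x\|_\infty\le\varepsilon$ and $\|r_x\|_\infty\le1$ for all $x$;*
2. *$\max_aQ_x'(s,a)=V_x(s)$ for all $x$ and $s$;*
3. *$\Pr_x[(s,a)\in\mathcal R_x]\le p$ for every pair $(s,a)$;*
4. *$(1-\gamma)V_x(s_0)\ge g>0$ for all $x$.*

*Then the games $M_x$ with kernel $P$ and rewards $(1+r_x)/2$ have bias at most $\varepsilon$. They form an $(N,g/4)$-hard family whenever $Np+2p/g\le1/4$.*

*Proof.* By condition 2, $Q_x'$ solves the Bellman optimality equation for the reward $r_x$. The optimal action-value function of $M_x$ is therefore $(H+Q_x')/2$. Condition 1 gives the bound on the bias.

Run the learner on the game with rewards $(1+r_0)/2$. Its queries and its output $\pi$ are independent of $x$. Couple this run with the run on $M_x$, using the same internal and transition randomness. Since $r_x=r_0$ outside $\mathcal R_x$, the two runs agree unless a query of the first run lies in $\mathcal R_x$. This has probability at most $Np$.

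Let $\nu^\pi$ be the normalized discounted state-action occupancy of $\pi$. It does not depend on $x$. Since $r_x\le\mathbf 1_{\mathcal R_x}$, the normalized value of $\pi$ under $r_x$ is at most $\nu^\pi(\mathcal R_x)$. This quantity has mean at most $p$, so it exceeds $g/2$ with probability at most $2p/g$.

Outside these two events, the loss under $r_x$ is at least $g/2$, so the loss in $M_x$ is at least $g/4$. Averaging over $x$ gives a member of the family on which this happens with probability at least $3/4$. ∎

### A.2 A vote that is linear to high order

Write $\mathbb E_t$ for expectation over independent signs with common mean $t$.

**Lemma 2.** *Let $\lambda\ge2$, let $k\ge1$ be an integer, and put $R=\lceil16k\lambda^2\rceil$. There is a function $f:\{\pm1\}^R\to[-1,1]$ such that*

$$|\mathbb E_tf-\lambda t|\le(10\lambda|t|)^k\qquad\text{whenever }10\lambda|t|\le1 .$$

*Proof.* Norms and unsubscripted expectations use the uniform measure. Let $h(\xi)=\frac\lambda R\sum_j\xi_j$. Hoeffding's inequality gives $\Pr[|h|>y]\le2e^{-8ky^2}$. Write $h=h_1+h_2$, where $h_1$ is $h$ clipped to $[-\frac12,\frac12]$. Then

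$$\|h_2\|_2^2=\int_0^\infty2y\Pr\big[|h|>\tfrac12+y\big]\,dy\le4e^{-2k}\int_0^\infty ye^{-8ky^2}dy\le\frac{e^{-2k}}4 .$$

Every polynomial $\varphi$ of degree at most $k$ on the cube satisfies $\|\varphi\|_2\le e^k\|\varphi\|_1$ (O'Donnell, 2014, Theorem 9.22). Hence

$$|\mathbb E[\varphi h]|\le\tfrac12\|\varphi\|_1+\|h_2\|_2\|\varphi\|_2\le\|\varphi\|_1 .$$

By the Hahn–Banach theorem, there is an $f$ with $\|f\|_\infty\le1$ and $\mathbb E[\varphi f]=\mathbb E[\varphi h]$ for all such $\varphi$. Thus $f$ and $h$ have the same Fourier coefficients up to degree $k$, and

$$\mathbb E_tf-\lambda t=\sum_{|I|>k}\hat f(I)\,t^{|I|}.$$

Put $\rho=16e\lambda^2t^2$, so that $\rho\le(10\lambda t)^2/2\le1/2$. Use Cauchy–Schwarz, Parseval's identity, and $R\le16\lambda^2(k+1)$ to obtain

$$|\mathbb E_tf-\lambda t|^2\le\sum_{j>k}\binom Rjt^{2j}\le\sum_{j>k}\Big(\frac{eRt^2}j\Big)^j\le\sum_{j>k}\rho^j\le\rho^k\le(10\lambda t)^{2k}.\qquad∎$$

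### A.3 Proof of Theorem 1

Take $\lambda=2/\gamma$, and let $f$ and $R=\lceil64k/\gamma^2\rceil$ come from Lemma 2. The symbol $\odot$ denotes the coordinatewise product.

**Sampling the votes.** Let $D=\lceil10L/\varepsilon^2\rceil$. For $j\in[D]$, independently draw a uniform tuple $I_j\in[n]^R$ and a uniform threshold $U_j\in[-1,1]$. Define $f_j(\xi)=1$ if $f(\xi)\ge U_j$, and $f_j(\xi)=-1$ otherwise. For $\omega\in\{\pm1\}^n$, put

$$t(\omega)=\frac1n\sum_i\omega_i,\qquad\mu(\omega)=\frac1D\sum_jf_j(\omega_{I_j}),\qquad\mathcal W=\big\{\omega:|t(\omega)-\mu(\omega)/\lambda|>\varepsilon\big\}.$$

For fixed $\omega$, the summands of $\mu(\omega)$ are independent signs with mean $\mathbb E_{t(\omega)}f$. Their average differs from this mean by more than $\varepsilon$ with probability at most $2e^{-5L}$. For uniform $\omega$, the event $|t(\omega)|>\sqrt{10L/n}$ also has probability at most $2e^{-5L}$.

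Outside both events, Lemma 2 and the hypothesis of the theorem give $|\lambda t-\mu|\le2\varepsilon$, so $\omega\notin\mathcal W$. We can therefore fix the tuples and thresholds so that

$$\Pr_\omega[\omega\in\mathcal W]\le p:=4e^{-5L}.$$

Both constant sign vectors belong to $\mathcal W$, because $|\mu|/\lambda\le1/2$ and $\varepsilon<1/2$.

**States and transitions.** Let $\mathcal U=[D]\times\{\pm1\}^R$. The states are the ordered pairs $(u,v)\in\mathcal U^2$, and $s_0$ is any pair $(u,u)$. Under a joint action $a\in\{\pm1\}^n$ at $(u,v)$, choose $w=u$ or $w=v$ with equal probability. Independently choose $j\in[D]$ uniformly. The next state is $(w,(j,a_{I_j}))$.

Since $|\mathcal U|\le22\cdot2^{64k/\gamma^2}L/\varepsilon^2$, the branching is at most $2|\mathcal U|\le B$, and there are at most $B^2$ states.

**Values.** Let $x\in\{\pm1\}^n$ be uniform and set $r_0=0$. For $u=(j,\sigma)$, define $y_u=f_j(\sigma\odot x_{I_j})$. Write $\omega=a\odot x$, and call a pair revealing when $\omega\in\mathcal W$. Define

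$$V_x(u,v)=\tfrac13(H+y_uy_v),\qquad Q_x((u,v),a)=\tfrac13\big(\gamma H+(y_u+y_v)\,t(\omega)\big).$$

The function $Q_x$ is additive. Since $y_{(j,a_{I_j})}=f_j(\omega_{I_j})$,

$$\gamma PV_x((u,v),a)=\tfrac13\big(\gamma H+(y_u+y_v)\,\mu(\omega)/\lambda\big).$$

We now check the four conditions of Lemma 1.

1. We have $|Q_x-\gamma PV_x|\le\frac23|t-\mu/\lambda|$. This is at most $1$ everywhere, and at most $\varepsilon$ on non-revealing pairs.
2. Both $Q_x$ and $\gamma PV_x$ are at most $\frac13(\gamma H+|y_u+y_v|)$. This equals $V_x(u,v)$, because $|y_u+y_v|=1+y_uy_v$ and $\gamma H+1=H$. The action $a=y_ux$ is revealing and attains the bound.
3. For each fixed $a$, the vector $\omega$ is uniform, so the pair is revealing with probability at most $p$.
4. We have $(1-\gamma)V_x(s_0)\ge g:=1/3$.

Finally, $e^Lp+2p/g\le4e^{-4}+24e^{-5}<1/4$. Lemma 1 proves the theorem. ∎

### A.4 Proof of Theorem 2

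All constants in this proof depend only on $\gamma$ and $k$.

**Inverting a disjunction.** Let $m=\lceil4k/\gamma^3\rceil$ and $w(t)=1-(1-t)^m$. The inverse of this function is

$$h(w)=1-(1-w)^{1/m}=\sum_{j\ge1}h_jw^j,\qquad0<h_j=\frac1{m\,j!}\prod_{i=1}^{j-1}\Big(i-\frac1m\Big)\le\frac1{mj}.$$

Let $\sum_{j=0}^kc_jw^j$ be the degree-$k$ Taylor polynomial of $h$ at the point $w(1/A)$. As $A\to\infty$, this point tends to zero. Hence $c_0\to0$, and $c_j\to h_j$ for $j\ge1$. Fix $A\ge m$ large enough that

$$|c_0|\le\frac14,\qquad0<\alpha_j:=\frac{c_j}{1-c_0}\le\frac2{mj}\quad(1\le j\le k).$$

Put $q_j=(j+1)\alpha_j/\gamma^3$. Then $\sum_jq_j\le4k/(m\gamma^3)\le1$, and so $\sum_j\alpha_j\le1/2$.

Let $G(t)=(t-c_0)/(1-c_0)$. It satisfies $G(1)=1$ and maps $[0,1]$ into $[-1/3,1]$. The polynomial $G(t)-\sum_j\alpha_jw(t)^j$ has a zero of order at least $k+1$ at $t=1/A$. Thus, for some constant $C_1$,

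$$\Big|G(t)-\sum_{j=1}^k\alpha_jw(t)^j\Big|\le C_1|t-1/A|^k\qquad(0\le t\le1).\tag{1}$$

**Sampling the disjunctions.** Put $g=\gamma(1-\gamma)$. Choose $C_2$ so that $p=4e^{-C_2L}$ satisfies $e^Lp+2p/g\le1/4$ for all $L\ge1$. Let $D=\lceil2C_2L/\varepsilon^2\rceil$, and draw independent uniform tuples $I_{d,l}\in[n]^m$ for $d\in[D]$ and $l\in[k]$. For $\omega\in\{0,1\}^n$ with mean $t(\omega)$, define

$$\mu(\omega)=\frac1D\sum_{d=1}^D\sum_{j=1}^k\alpha_j\prod_{l=1}^j\max_{i\in I_{d,l}}\omega_i\in[0,\tfrac12],\qquad\mathcal W=\big\{\omega:|G(t(\omega))-\mu(\omega)|>\varepsilon\big\}.$$

For fixed $\omega$, the mean of $\mu(\omega)$ is $\sum_j\alpha_jw(t(\omega))^j$. By Hoeffding's inequality, a deviation larger than $\varepsilon/2$ has probability at most $2e^{-C_2L}$.

If $\omega$ has independent Bernoulli$(1/A)$ entries, then $|t(\omega)-1/A|\le\sqrt{C_2L/n}$ except with probability at most $2e^{-C_2L}$. On that event the right side of (1) is at most $\varepsilon/2$, provided the constant $C$ in the theorem is large enough. We can therefore fix the tuples so that $\Pr_\omega[\omega\in\mathcal W]\le p$. The all-ones vector belongs to $\mathcal W$.

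**States, transitions and values.** Let $x\in[A]^n$ be uniform. A *literal* is a pair $u=(i,c)\in[n]\times[A]$, with truth value $y_u=\mathbf 1\{x_i=c\}$. A *clause* $K$ is a list of $m$ literals, with truth value $y_K=\max_{u\in K}y_u$. Write $K_{d,l}(a)=((i,a_i))_{i\in I_{d,l}}$.

There are five kinds of states. The reward $r_0$ is zero unless specified, and unassigned probability goes to the sink.

- **Sink.** It is absorbing, and $V_x=0$.
- **Start.** Action $c$ of agent 1 leads to the literal $(1,c)$. Here $V_x(s_0)=\gamma$.
- **Clause $K$.** The action of agent 1 selects a literal of $K$ through a fixed surjection $[A]\to[m]$, and the game moves to that literal. Here $V_x(K)=\gamma y_K$.
- **Term $(u;K_1,\dots,K_j)$.** Here $V_x=\frac{\gamma^2}{j+1}\,y_u\prod_ly_{K_l}$. Action 1 of agent 1 has reward $r_0=-\gamma^2j/(j+1)$. It leads to each $K_l$ with probability $1/(j+1)$, and to $u$ with probability $\gamma/(j+1)$. The other actions of agent 1 lead to the sink.
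- **Literal $u$.** Here $V_x(u)=y_u$. Under a joint action $a$, draw $d\in[D]$ uniformly. With probability $q_j$, move to the term $(u;K_{d,1}(a),\dots,K_{d,j}(a))$.

We include only the clauses and terms that occur in these transitions. The kernel does not depend on $x$. The number of states is at most

$$2+nA+DkA^m+nA\cdot DkA^{mk}\le CnL/\varepsilon^2$$

for a large enough $C$.

**Verification.** At non-literal states, no pair is revealing, and we set $Q_x=r_0+\gamma PV_x$. This depends only on $a_1$, so it is additive. Its maximum is $V_x$. This is immediate for the sink, the start and the clauses. For a term, it follows from

$$\max\Big\{0,\ \frac{\gamma^2}{j+1}\Big(y_u+\sum_{l=1}^jy_{K_l}-j\Big)\Big\}=\frac{\gamma^2}{j+1}\,y_u\prod_{l=1}^jy_{K_l}.$$

At a literal $u$, let $\omega_i=\mathbf 1\{a_i=x_i\}$, and call $(u,a)$ revealing when $\omega\in\mathcal W$. Set $Q_x(u,a)=y_uG(t(\omega))$, which is additive. The choice of $q_j$ gives

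$$\gamma PV_x(u,a)=y_u\,\mu(\omega).$$

The difference between these two expressions has absolute value at most $1$ everywhere, and at most $\varepsilon$ on non-revealing pairs. Both expressions are at most $y_u$, and the revealing action $a=x$ attains $y_u$. This proves conditions 1 and 2 of Lemma 1.

For fixed $a$, the entries of $\omega$ are independent Bernoulli$(1/A)$ variables, which proves condition 3. Condition 4 holds with $g=\gamma(1-\gamma)$. Lemma 1 proves the theorem. ∎

## Appendix B. Mathematical details for the upper bounds

### B.1 Removing sampling noise

Imagine drawing $N_0$ samples in advance for every pair $(s,a)$, giving empirical means $\hat r$ and $\hat P$. The learner can *read* an entry of this table at a cost of $N_0$ queries.

There are $SA^n$ pairs. By Hoeffding's inequality and a union bound, a polynomial $N_0$ ensures that, with probability at least $0.95$, every entry satisfies $|\hat r-r|\le\varepsilon/2$ and $\|\hat P-P\|_1\le\varepsilon/(4H)$. We work on this event. It implies

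$$\|\hat r+\gamma\hat PV-r-\gamma PV\|_\infty\le\varepsilon\qquad\text{whenever }\|V\|_\infty\le2H.\tag{2}$$

The kernel $\hat P$ also has branching at most $B$. Fix an additive $Q^\circ$ with $\|Q^\circ-Q^*\|_\infty\le\varepsilon$. Then $\|Q^\circ\|_\infty\le2H$.

### B.2 Proof of Theorem 3

**Lemma 3.** *Let $z_j,\psi_j$, for $j\in[J]$, lie in a $D$-dimensional Euclidean space, with $\|z_j\|\le R_1$ and $\|\psi_j\|\le R_2$. Let $0<\beta\le R_1R_2$. Suppose that $|\langle\psi_i,z_j\rangle|\le\beta$ for $i<j$, and that $|\langle\psi_j,z_j\rangle|\ge\sqrt{6D}\,\beta$. Then $J\le2D\log_2(R_1R_2/\beta)$.*

*Proof.* Put $\eta=1/(2D)$, $\Lambda_0=I/R_1^2$, and

$$\Lambda_j=(1-\eta)\Lambda_{j-1}+\eta\,\psi_j\psi_j^\top/\beta^2 .$$

The assumptions give $z_j^\top\Lambda_{j-1}z_j\le1$. By Cauchy–Schwarz, $\psi_j^\top\Lambda_{j-1}^{-1}\psi_j\ge6D\beta^2$. Hence

$$\frac{\det\Lambda_j}{\det\Lambda_{j-1}}\ge(1-\eta)^D(1+6D\eta)\ge2 .$$

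Since $\Lambda_J\preceq(R_2^2/\beta^2)I$, we conclude that $2^J\le(R_1R_2/\beta)^{2D}$. ∎

**The learner.** Write $V_Q(s)=\max_aQ(s,a)$ and $\mathcal E_Q=Q-\hat r-\gamma\hat PV_Q$. Put $\beta=3\varepsilon$ and $\tau=6\beta\sqrt{d/\ell}$. Start with an empty list of pairs and repeat the following steps.

1. Among additive $Q$ with $\|Q\|_\infty\le2H$ and $|\mathcal E_Q|\le\beta$ on the list, choose one that maximizes $V_Q(s_0)$. Let $\pi$ be greedy for $Q$.
2. Read $(s,\pi(s))$ for every state $s$.
3. If $|\mathcal E_Q(s,\pi(s))|\le\tau$ for all $s$, output $\pi$. Otherwise add one violating pair to the list.

**Loss.** By (2), $\|\mathcal E_{Q^\circ}\|_\infty\le3\varepsilon$. Thus $Q^\circ$ is always feasible, and $V_Q(s_0)\ge V^*(s_0)-\varepsilon$. At termination, (2) shows that $V_Q$ satisfies the true Bellman equation of $\pi$ up to $\tau+\varepsilon$. Hence $\|V_Q-V^\pi\|_\infty\le H(\tau+\varepsilon)$. The loss is at most $\tau+2\varepsilon\le20\varepsilon\sqrt{d/\ell}$.

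**Number of rounds.** Fix a state $s$ and a reference joint action $a^0$. An additive $Q$ satisfies $Q(s,a)=\sum_i\theta_{i,a_i}$, where

$$\theta_{i,c}=Q\big(s,(c,a^0_{-i})\big)-(1-1/n)\,Q(s,a^0),\qquad|\theta_{i,c}|\le4H .$$

Let $\phi(a)\in\{0,1\}^{nA}$ be the concatenated one-hot encoding of $a$. Restricting state coordinates to the successors of $s$, we have

$$\mathcal E_Q(s,a)=\langle\psi,z\rangle,\qquad z=(\theta,V_Q,1),\qquad\psi=\big(\phi(a),-\gamma\hat P(\cdot|s,a),-\hat r(s,a)\big).$$

These vectors lie in $\mathbb R^d$, with $\|z\|\le4H\sqrt d$ and $\|\psi\|\le\sqrt d$.

The rounds that add a pair at $s$ give a sequence with $|\langle\psi_i,z_j\rangle|\le\beta$ for $i<j$ and $|\langle\psi_j,z_j\rangle|>\tau$. Pass to $\ell$-th tensor powers. They lie in the space of symmetric tensors, whose dimension is $D=\binom{d+\ell-1}\ell\le(2ed/\ell)^\ell$. Moreover,

$$(\tau/\beta)^{2\ell}=(36d/\ell)^\ell\ge6D .$$

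Lemma 3, with $\beta^\ell$ in place of $\beta$, bounds the number of these rounds by $2D\ell\log_2(4Hd/\beta)$. There are $S$ states, and each round costs $SN_0$ queries. This proves the theorem. ∎

### B.3 Proof of Theorem 4

Write an additive function of the joint action as $\theta(a)=\theta_0+\sum_i\theta_i(a_i)$, where each $\theta_i\in\mathbb R^A$ has zero sum. These parameter vectors form a space $\Theta$ of dimension at most $nA$. Define

$$\|\theta\|_*=\max_a|\theta(a)|,\qquad G(\theta)=\sum_{i=0}^n\|\theta_i\|_2 .$$

Then

$$\|\theta\|_*\le G(\theta)\le2\sqrt A\,\|\theta\|_*.\tag{3}$$

For the second inequality, note that $|\theta_0|\le\|\theta\|_*$. The ranges of $\theta_1,\dots,\theta_n$ sum to at most $2\|\theta\|_*$, and $\|\theta_i\|_2$ is at most $\sqrt A/2$ times the range of $\theta_i$.

**Lemma 4.** *Let $a\mapsto p_a$ map joint actions to distributions on $[S]$, all supported in one unknown set of size at most $B$. Let $M,\kappa,\beta>0$, and put*

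$$W=3\sqrt A\,\big(\kappa\sqrt{2\ln(2B)}+2\beta\sqrt{nA}\big).$$

*By reading $\mathrm{poly}(S,n,A,M,\kappa,1/\beta)$ of the vectors $p_a$ in expectation, one can find a set $\mathcal D$ of read actions with the following property. If $\theta\in\Theta$ and $u\in\mathbb R^S$ satisfy*

$$\|\theta\|_*\le M,\qquad\|u\|_\infty\le\kappa,\qquad|\theta(a)-\langle p_a,u\rangle|\le\beta\quad(a\in\mathcal D),$$

*then $\|\theta\|_*\le W$.*

*Proof.* Write $z=(\theta,u)$ and $\theta(a)-\langle p_a,u\rangle=\langle\psi_a,z\rangle$, where $\psi_a=(1,\phi(a),-p_a)$. Then $\|\psi_a\|^2\le n+2$.

Let $\mathcal X(\mathcal D)$ be the set of positive semidefinite matrices $\Sigma$, with range in $\Theta\times\mathbb R^S$, that satisfy

$$\operatorname{tr}\Sigma_{\theta\theta}\le4AM^2,\qquad\Sigma_{u_su_s}\le\kappa^2\quad(s\in[S]),$$

$$\psi_a^\top\Sigma\psi_a\le\beta^2\quad(a\in\mathcal D),\qquad\sum_{i=0}^n\sqrt{\operatorname{tr}\Sigma_{\theta_i\theta_i}}\ge W .$$

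This set is compact and convex. Its members have trace at most $T=4AM^2+S\kappa^2$. By (3), a vector $z$ violating the conclusion would give $zz^\top\in\mathcal X(\mathcal D)$. It therefore suffices to enlarge $\mathcal D$, starting from the empty set, until $\mathcal X(\mathcal D)$ is empty.

*Finding a violated constraint.* Let $\Sigma$ be the member of $\mathcal X(\mathcal D)$ with least Frobenius norm. Draw $z=(\theta,u)\sim\mathcal N(0,\Sigma)$. Let $a=a(\theta)$ maximize $|\theta(a)|$, with a fixed rule for ties, and let $\varsigma$ be the sign of $\theta(a)$.

Any centered Gaussian vector $\zeta$ satisfies $\mathbb E\|\zeta\|_2\ge\sqrt{2/\pi}\,(\mathbb E\|\zeta\|_2^2)^{1/2}$. This follows by diagonalizing the covariance and using concavity of the square root. Together with (3), it gives $\mathbb E\|\theta\|_*\ge W/(3\sqrt A)$.

The expected maximum of $|u_s|$ over the common support is at most $\kappa\sqrt{2\ln(2B)}$. Therefore

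$$\mathbb E\big[\varsigma\langle\psi_a,z\rangle\big]\ge\frac W{3\sqrt A}-\kappa\sqrt{2\ln(2B)}=2\beta\sqrt{nA}.\tag{4}$$

The action $a$ and the sign $\varsigma$ depend only on $\theta$, which has dimension at most $nA$. By Gaussian regression, we can write $z=Y\xi+z'$. Here $\xi$ is a standard Gaussian vector of dimension at most $nA$ that determines $\theta$, and $z'$ is centered and independent of $\xi$. In particular, $YY^\top\preceq\Sigma$. By Cauchy–Schwarz,

$$\mathbb E\big[\varsigma\langle\psi_a,z\rangle\big]=\mathbb E\big[\varsigma\langle Y^\top\psi_a,\xi\rangle\big]\le\sqrt{nA\;\mathbb E\big[\psi_a^\top\Sigma\psi_a\big]}.\tag{5}$$

Equations (4) and (5) give $\mathbb E[\psi_a^\top\Sigma\psi_a]\ge4\beta^2$. Since $\psi_a^\top\Sigma\psi_a\le(n+2)T$, a draw satisfies $\psi_a^\top\Sigma\psi_a\ge2\beta^2$ with probability at least $2\beta^2/((n+2)T)$. Draw and read actions until this happens, and add that action to $\mathcal D$.

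*Termination.* Suppose that the new set is nonempty, and let $\Sigma'$ be its member of least norm. The added constraint gives $\|\Sigma'-\Sigma\|_F\ge\beta^2/(n+2)$. Since $\Sigma$ has least norm in a convex set containing $\Sigma'$,

$$\|\Sigma'\|_F^2\ge\|\Sigma\|_F^2+\|\Sigma'-\Sigma\|_F^2 .$$

All members have Frobenius norm at most $T$. Hence at most $1+T^2(n+2)^2/\beta^4$ actions are added. ∎

**The learner.** The hypothesis on $\gamma$ implies $H\le2$. Maintain a vector $V$ and a known bound $E\ge\|V-V^*\|_\infty$, starting from $V=0$ and $E=2$.

One sweep treats each state $s$ as follows. Apply Lemma 4 to $p_a=\hat P(\cdot|s,a)$ with $M=4H$, $\kappa=2\gamma E$ and $\beta=4\varepsilon$. Then choose any $(\theta,u)$ with

$$\|\theta\|_*\le2H,\qquad\|u\|_\infty\le\gamma E,\qquad\big|\theta(a)-\hat r(s,a)-\langle p_a,\gamma V+u\rangle\big|\le2\varepsilon\quad(a\in\mathcal D),$$

and set $\hat Q(s,\cdot)=\theta$.

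By (2), the pair $\big(Q^\circ(s,\cdot),\gamma(V^*-V)\big)$ is feasible. Its difference from the chosen pair satisfies the hypotheses of Lemma 4. Hence

$$\|\hat Q-Q^*\|_\infty\le6\gamma E\sqrt{2A\ln(2B)}+24A\sqrt n\,\varepsilon+\varepsilon\le\frac E2+25A\sqrt n\,\varepsilon .$$

After the sweep, replace $V$ by $V_{\hat Q}$ and $E$ by this last bound.

After $\lceil\log_2(2/\varepsilon)\rceil$ sweeps, $\|\hat Q-Q^*\|_\infty\le51A\sqrt n\,\varepsilon$. The policy $\pi$ that is greedy for $\hat Q$ then satisfies $V^*(s)-Q^*(s,\pi(s))\le102A\sqrt n\,\varepsilon$ at every state. Its loss is at most the same quantity.

The expected number of queries is bounded by a polynomial. Stopping at twenty times that bound adds at most $0.05$ to the failure probability, which proves the theorem. ∎

## Appendix C. Related works

Tkachuk et al. (2023) give planners for cooperative problems with additive features whose cost is polynomial in the number of agents. They assume approximate realizability of the values of all policies. Our lower bounds show that this assumption cannot be weakened to approximate realizability of $Q^*$ if the error is to be amplified only polynomially in $n$ and $A$. Kane et al. (2022, 2023) prove computational hardness for linear optimal value functions, under complexity assumptions and with exponentially large state spaces. Our bounds concern information and use no complexity assumption.

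Several ingredients come from earlier work. Suppressing small rewards so that typical queries reveal nothing is the idea behind the misspecification bounds of Du et al. (2020) and Lattimore et al. (2020). Letting a hidden signal grow through the Bellman equation appears in Weisz et al. (2021). Lemma 2 is a finite, approximate relative of the linear Bernoulli factories studied by Nacu and Peres (2005). To our knowledge, the self-consistent constructions of Appendices A.3 and A.4 are new. They are what allow this growth with additive critics and polynomially many states.

The learner of Theorem 3 and its volume argument follow Jiang et al. (2017) and Du et al. (2021). The tensor-power step is the one used by Alon (2009) and Barvinok (2014). The Gaussian rounding in Lemma 4, with its $\sqrt{\log B}$ loss, follows Nemirovski et al. (1999). Inequality (5) is the additional step that makes the amplification of the bias depend on $nA$ and not on $B$.
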